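# How Many Spare Workers Does It Take to Stop Collusion among Strategic Data Sources?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Daskalakis and Papadimitriou showed that data for a regression with $d$ parameters can be bought at cost from strategic workers, provided there is one worker to spare. We determine how many spare workers are needed if two of them may collude. For linear regression the answer is $\Theta(d^{1/4})$ if they can coordinate their efforts, $\Theta(d^{1/3})$ if they can also share and falsify their observations, and $\Theta(d^{1/2})$ if they can exchange money. The lower bounds hold for all payment rules of bounded risk, and the upper bounds still buy the data at cost. Against $k$ workers who coordinate their efforts, $O(d^{1/2-1/(2k)})$ spare workers suffice. For polynomial regression, $1+\lceil 2dk/(k+1)\rceil$ workers in all suffice, and this is optimal for every $d$ if and only if the Caccetta–Häggkvist conjecture holds for $k$.

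## 1 Introduction

A buyer of data who never learns the truth has one way to judge what she bought: she can check it against itself. Such checks require redundancy, and redundancy has to be paid for. How much of it does she need?

Cai, Daskalakis and Papadimitriou [CDP15] gave a striking answer. A Statistician wants to estimate a function with $d$ parameters. She hires workers to measure it, and each worker can reduce the variance of his measurement by costly, hidden effort. She pays each a fee, less a multiple of the squared difference between his report and the value predicted from the other reports. Suitable constants make the effort she wants a dominant strategy, and make the expected payment equal to that effort. This works with $d+1$ workers. One *spare* worker polices all the others, however large $d$ is.

But the pay of each worker now depends on the accuracy of the others, and workers can talk. As we shall see, under these payments there are always two workers who both gain by agreeing to change their efforts. Since the payments and the query points are the Statistician's to choose, we ask: *how many spare workers does she need, if no two of them are to profit from a private agreement?*

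One might expect that two colluders call for two spare workers. In fact no constant is enough, and yet a vanishing fraction of $d$ is. For linear regression, the exponent depends on what the pair can agree upon.

| The pair can coordinate | Spare workers necessary and sufficient |
|---|---|
| efforts | $\Theta(d^{1/4})$ |
| efforts and reports | $\Theta(d^{1/3})$ |
| efforts and side payments, with or without reports | $\Theta(d^{1/2})$ |

To see where these exponents come from, draw an arc from $i$ to $j$ if the effort of $j$ affects the expected pay of $i$. Workers can trade favors exactly along the directed cycles of this graph. With $r$ spare workers, the matrix of these effects has rank at most about $r^2/2$. If workers can exchange money, the matrix must be diagonal, so $r^2\gtrsim d$. If they cannot, favors need only be impossible to return, and this allows the rank to be as small as the square root of the number of workers. Falsified reports provide a second currency for returning favors, governed by a matrix of rank at most $r$, and give the exponent in between.

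The same picture applies to larger coalitions that coordinate their efforts. For linear regression, every fixed coalition size can be handled with polynomially fewer than $\sqrt d$ spare workers. For polynomial regression, the question turns out to be a well-known conjecture about short directed cycles.

### 1.1 Related Work

The model and the leave-one-out payments are from [CDP15]. Westenbroek et al. [WDRS19] extend them to competing buyers. Farokhi, Shames and Cantoni [FSC15] study similar contracts for averaging, and remark that dominant strategies do not rule out collusion. Collusion in peer prediction with finitely many signals is studied in [JF09, HSTX25]. Our solution concept, like that of [HSTX25], is a version of Aumann's strong equilibrium with bounded coalitions. Agreements on effort among agents are a classical subject in contract theory [HM90]. We know of no earlier bounds on the redundancy that a regression needs in order to withstand such agreements.

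**Relation to Variance Estimation.** The closest earlier result is statistical. Hartley, Rao and Kiefer [HRK69] estimate the variance of each observation, without bias, from the squared residuals. Dobriban and Su [DS18] show that this estimator requires $\binom r2\ge d$, and that it then exists for almost every design. Our threshold for side payments is theirs. What we add in that case is that no other payment rule does better, and that falsified reports cost only a constant factor more. The exponents $1/4$ and $1/3$ lie in the range where the individual variances cannot all be identified from the residuals.

**Comparison to Fooling Sets.** A matrix with nonzero diagonal and $A_{ij}A_{ji}=0$ for $i\ne j$ is called a fooling-set matrix. At size $N$ its rank is at least $\sqrt N$, by an entrywise-product argument of Dietzfelbinger, Hromkovič and Schnitger [DHS96] that we borrow. Friesen, Hamed, Lee and Theis [FHLT15] showed that this order is attained. For larger coalitions we need to exclude all directed cycles of length at most $k$. The best earlier construction we know takes products of cycles, as in Gadouleau and Riis [GR11], and has rank $N^{1-\Theta(1/(k\log k))}$. Lemma 5 achieves $O(N^{1-1/k})$, and at $k=2$ it recovers the parameters of [FHLT15].

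## 2 Estimation with Colluding Workers: the Model

Let $\mathcal H$ be a $d$-dimensional vector space of real functions. In *linear regression*, $\mathcal H$ consists of the linear forms on $\mathbb R^d$. In *polynomial regression*, it consists of the polynomials of degree less than $d$ on an interval.

**Definition 1 (Design).** A *design* is a list of query points $x_1,\dots,x_n$ such that
$$U=\{(f(x_1),\dots,f(x_n)):f\in\mathcal H\}$$
has dimension $d$. It has $r=n-d$ *spare workers*. We write $\theta\in U$ for the vector of true values, and $W=U^\perp$ for the $r$-dimensional space of consistency checks.

In linear regression, every $d$-dimensional subspace of $\mathbb R^n$ arises as $U$: take as query points the rows of a matrix whose columns are a basis of it.

**Definition 2 (Workers).** Worker $i$ chooses an effort $e_i$ from an interval and observes $y_i=\theta_i+\epsilon_i$. The errors are independent, their laws do not depend on $\theta$, and $\epsilon_i$ has mean $0$ and variance $\sigma_i(e_i)^2$. The known function $\sigma_i$ is positive, strictly decreasing, convex and differentiable. A worker's utility is his expected payment minus his effort.

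The Statistician has a *target* effort $e_i^*$ for each worker, in the interior of the interval. The targets may, for instance, minimize the sum of estimation error and effort, as in [CDP15]. Our results hold for all workers and all targets. Put
$$\gamma_i=\frac{-1}{(\sigma_i^2)'(e_i^*)}>0,\qquad \ell_i(e)=\gamma_i\big(\sigma_i(e)^2-\sigma_i(e_i^*)^2\big)+e-e_i^*.$$
Both $\ell_i$ and its derivative vanish at $e_i^*$. Since $\sigma_i^2$ is strictly convex, $\ell_i(e)>0$ for $e\ne e_i^*$.

**Definition 3 (Mechanism).** A *mechanism* consists of measurable payment functions $p_1,\dots,p_n$ of the $n$ reports, of *bounded risk*: at the target efforts and with Gaussian errors, $\sup_{\theta\in U}\mathbb E[p_i(y)^2]<\infty$.

It is *exact* if, for every $\theta$ and all error laws, with truthful reports, the targets form a unique dominant strategy equilibrium at which $\mathbb E[p_i(y)]=e_i^*$ for all $i$.

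The mechanism of [CDP15] has bounded risk and is exact. Randomized payments need no separate treatment, since they can be replaced by their means.

### 2.1 Incentives of Coalitions

A worker who knew $f$ could report it without any effort, so we must express that the workers do not know it. We do this with a diffuse prior. Let $\pi_T$ be the centered Gaussian law on $U$ with variance $T^2$ in every direction.

**Definition 4 (Collusion).** In an *effort deviation*, the members of a coalition $S$ choose any efforts and report truthfully. In a *report deviation*, they choose any efforts, pool their observations $y_S$, and report any randomized function $z_S$ of $y_S$ that is square-integrable under each $\pi_T$. In both cases the other workers exert their targets and report truthfully.

Let $g_i(T)$ be the resulting change in the utility of $i$ when $\theta\sim\pi_T$. The deviation is

- *profitable* if $\limsup_{T\to\infty}\min_{i\in S}g_i(T)>0$;
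- *profitable with side payments* if $\limsup_{T\to\infty}\sum_{i\in S}g_i(T)>0$.

A mechanism *resists* a kind of collusion by $k$ workers if, for all error laws, no coalition of at most $k$ workers has a profitable deviation of that kind.

**Remark 1 (Strength of the Bounds).** Our lower bounds use only Gaussian errors and do not assume exactness. In particular, the Statistician cannot escape them by overpaying. Our upper bounds are attained by exact mechanisms, and their guarantees against effort deviations hold for each $\theta$ separately.

## 3 Optimal Redundancy against Colluding Workers: the Mechanisms

Our main result settles the case of pairs.

**Theorem 1.** *In linear regression, as $d\to\infty$, the least number of spare workers for which some design and mechanism resist collusion by two workers is*

1. *$\Theta(d^{1/4})$ for effort deviations;*
2. *$\Theta(d^{1/3})$ for report deviations;*
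3. *$\Theta(d^{1/2})$ for deviations of either kind with side payments.*

*The constants are absolute. In each case the upper bound is attained by an exact mechanism in which no single worker has a profitable report deviation.*

We first show that, for any design, the question is one about quadratic forms. Call symmetric $n\times n$ matrices $Q^1,\dots,Q^n$ a *scoring system* if $Q^iU=0$ and $Q^i_{ii}=\gamma_i$ for all $i$. Define
$$A_{ij}=Q^i_{jj},\qquad B_{ij}=Q^i_{ij}.$$
A symmetric matrix annihilates $U$ exactly when it is a linear combination of matrices $wv^\top+vw^\top$ with $v,w\in W$. Hence its rows lie in $W$, and its diagonal can be any element of the space $W^2$ spanned by the entrywise products $v\circ w$. In particular,
$$\operatorname{rank}A\le\dim W^2\le\binom{r+1}2,\qquad \operatorname{rank}B\le r.\tag{1}$$

The *quadratic mechanism* of a scoring system pays
$$p_i(y)=e_i^*+\sum_jA_{ij}\sigma_j(e_j^*)^2-y^\top Q^iy .$$
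Since $y^\top Q^iy=\epsilon^\top Q^i\epsilon$, it has bounded risk. With truthful reports, the utility of worker $i$ is
$$-\ell_i(e_i)-\sum_{j\ne i}A_{ij}\big(\sigma_j(e_j)^2-\sigma_j(e_j^*)^2\big).\tag{2}$$
So every quadratic mechanism is exact.

**Remark 2 (Leave-One-Out Payments Always Invite Collusion).** Let $\Pi$ be the orthogonal projection onto $W$. For least squares, the mechanism of [CDP15] is defined when all $\Pi_{ii}>0$. It is quadratic, with $A_{ij}=\gamma_i\Pi_{ij}^2/\Pi_{ii}^2$. As $\Pi\ne I$, some off-diagonal entry $\Pi_{ij}$ is nonzero. By (2), workers $i$ and $j$ both gain if both work slightly more than they were asked to.

The next lemma says that every mechanism responds to small deviations as a quadratic one does. Its proof averages over $\theta$, in the manner of the Hunt–Stein theorem.

**Lemma 1.** *Suppose that no single worker has a profitable effort deviation in a given mechanism. Then there is a scoring system with the following property. For a coalition $S$ and vectors $\xi,\delta$ supported on $S$, put*
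$$\Gamma_i=-\xi^\top Q^i\xi-\sum_{j\ne i}A_{ij}\delta_j .$$
*If $\Gamma_i>0$ for all $i\in S$, then $S$ has a profitable report deviation in the given mechanism. If $\sum_{i\in S}\Gamma_i>0$, it has one that is profitable with side payments. When $\xi=0$, these are effort deviations.*

*Proof.* Take Gaussian errors. Let $\tau_j=\sigma_j(e_j^*)^2$, let $\varphi_\tau$ be the density of $N(0,\operatorname{diag}\tau)$, and define on $\mathbb R^n$
$$G_i(\theta)=\int p_i(y)\varphi_\tau(y-\theta)\,dy.$$
For $(h,s)$ near zero, the ratio $\varphi_{\tau+s}(\epsilon-h)/\varphi_\tau(\epsilon)$ and its derivatives in $(h,s)$ of order at most three are bounded by a fixed polynomial in $\epsilon$ times $\exp(\sum_j\epsilon_j^2/(8\tau_j))$. This bound is square-integrable under $\varphi_\tau$. By Cauchy–Schwarz and bounded risk, the corresponding derivatives of the expected payment are bounded uniformly over $\theta\in U$. In particular, $\nabla G_i$ and $\nabla^2G_i$ are bounded on $U$.

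Choose a sequence $T\to\infty$ along which all the limits
$$Q^i=-\tfrac12\lim\mathbb E_{\pi_T}[\nabla^2G_i(\theta)]$$
exist. For $u\in U$, Gaussian integration by parts gives
$$\mathbb E_{\pi_T}[\nabla^2G_i(\theta)u]=T^{-2}\,\mathbb E_{\pi_T}[\langle u,\theta\rangle\nabla G_i(\theta)]=O(1/T).$$
Thus $Q^iU=0$.

Now let each $j\in S$ choose the effort with variance $\tau_j+t^2\delta_j$, which is $e_j^*-t^2\gamma_j\delta_j+o(t^2)$. Let the coalition add $\pm t\xi$ to its observations, with one fair random sign. By Taylor's theorem and the identity $\partial\varphi_\tau/\partial\tau_j=\frac12\partial_j^2\varphi_\tau$, the expected payment to $i$ changes by
$$\frac{t^2}2\Big(\xi^\top\nabla^2G_i(\theta)\xi+\sum_j\delta_j\,\partial_j^2G_i(\theta)\Big)+O(t^3),$$
uniformly over $\theta\in U$. Along our sequence, every limit point of $g_i(T)$ is therefore
$$t^2\big(\Gamma_i+(\gamma_i-A_{ii})\delta_i\big)+o(t^2).$$
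Taking $S=\{i\}$, $\xi=0$ and $\delta_i=\pm1$ shows that $A_{ii}=\gamma_i$. The lemma follows by fixing a small $t$. ∎

The *digraph* of a square matrix $A$ has an arc $i\to j$ whenever $i\ne j$ and $A_{ij}\ne0$. All cycles below are directed. Call $A$ *$k$-free* if its diagonal entries are nonzero and its digraph has no cycle of length at most $k$.

**Lemma 2.** *A design admits a mechanism resisting effort collusion by $k$ workers if and only if some $k$-free matrix has all its rows in $W^2$. With side payments and $k\ge2$, the condition is $W^2=\mathbb R^n$. In both cases the mechanism can be taken to be quadratic.*

*Proof.* Given a resisting mechanism, take $A$ from Lemma 1. Suppose that a shortest cycle of its digraph has length at most $k$, and let $S$ be its vertex set. There are no other arcs within $S$. Put $\xi=0$, and $\delta_j=-A_{ij}$ for each arc $i\to j$ of the cycle. Then $\Gamma_i=A_{ij}^2>0$ for all $i\in S$, a contradiction. So $A$ is $k$-free.

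With side payments, take any pair $S=\{i,j\}$, with $\xi=0$, $\delta_i=0$ and $\delta_j=-A_{ij}$. Then $\Gamma_i+\Gamma_j=A_{ij}^2$. So $A$ is diagonal and $W^2=\mathbb R^n$.

Conversely, after its rows are scaled, a $k$-free matrix with rows in $W^2$ is the matrix $A$ of a scoring system. If between one and $k$ workers change their efforts, one of them has no arc to any of the others. By (2) he strictly loses. If $W^2=\mathbb R^n$, we can take $A$ diagonal, and then nobody ever gains. ∎

Against report deviations we use a sufficient condition. It rests on the classical fact that, under a diffuse prior, a single observation is the best estimate of its own mean.

**Lemma 3.** *Consider a quadratic mechanism and a coalition $S$ such that $\theta_S$ ranges over all of $\mathbb R^S$. Let $J\subseteq S$. Suppose that $A_{ij}=0$ for all $i\in J$ and $j\in S\setminus\{i\}$, and that the $S\times S$ block $M$ of $\sum_{i\in J}Q^i$ is positive semidefinite. Then every report deviation of $S$ satisfies $\limsup_T\sum_{i\in J}g_i(T)\le0$.*

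*Proof.* Fix the efforts. With truthful reports the total gain of $J$ is at most zero, by (2). The payments depend only on the reports minus $\theta$, and the errors outside $S$ are centered and independent of $z_S-\theta_S$. Hence misreporting raises the total expected payment to $J$ by
$$\mathbb E[\epsilon_S^\top M\epsilon_S]-\mathbb E[(z_S-\theta_S)^\top M(z_S-\theta_S)].$$
Let $\mu=\mathbb E[\epsilon_S\mid y_S]$. In the decomposition $z_S-\theta_S=(\epsilon_S-\mu)+(\mu+z_S-y_S)$, the first term is centered and uncorrelated with the second. As $M$ is positive semidefinite, the increase is at most $\mathbb E[\mu^\top M\mu]$.

It remains to show that $\mu\to0$ in $L^2$. Put $\psi(y_S)=\mu/\|\mu\|$, with $\psi=0$ where $\mu=0$. Let $\Delta_T(v)$ be the total variation distance between the laws of $\theta_S$ and $\theta_S+v$. Since $\epsilon_S$ is centered and independent of $\theta_S$,
$$\mathbb E\|\mu\|=\mathbb E\langle\epsilon_S,\psi(\theta_S+\epsilon_S)-\psi(\theta_S)\rangle\le2\,\mathbb E\big[\|\epsilon_S\|\,\Delta_T(\epsilon_S)\big].$$
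The vector $\theta_S$ is $T$ times a fixed nondegenerate Gaussian, so $\Delta_T(v)\to0$ for each $v$. By dominated convergence, $\mathbb E\|\mu\|\to0$. The variables $\|\mu\|^2\le\mathbb E[\|\epsilon_S\|^2\mid y_S]$ are uniformly integrable, so $\mathbb E\|\mu\|^2\to0$ as well. ∎

Our checks will be sums of reports over groups of workers. For such checks, the matrices $A$ and $B$ can be chosen separately.

**Lemma 4.** *Let $\chi_1,\dots,\chi_t$ be maps, called labelings, on a finite set $V$. Let $W_0\subseteq\mathbb R^V$ be spanned by the functions of a single labeling. Given $i\in V$, $a\in W_0^2$ and $b\in W_0$ with $a_i=b_i$, there is a symmetric matrix with all rows in $W_0$ whose diagonal is $a$ and whose $i$th row is $b$.*

*Proof.* Start with any symmetric matrix with rows in $W_0$ and diagonal $a$. Let $w$ be $b$ minus its $i$th row, so that $w(i)=0$. Write $w=\sum_cw_c$, where $w_c$ is a function of $\chi_c$. Subtracting constants, we may assume that each $w_c(i)=0$.

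Let $v_c$ be the indicator of $\{j:\chi_c(j)=\chi_c(i)\}$. Then $v_c\circ w_c=0$. The matrix $\sum_c(v_cw_c^\top+w_cv_c^\top)$ has zero diagonal and $i$th row $w$. Add it to the starting matrix. ∎

**Proof of Theorem 1:**

*Lower bounds.* Take the scoring system of Lemma 1. By the proof of Lemma 2, resistance to effort collusion forces $A_{ij}A_{ji}=0$ for $i\ne j$. So $A\circ A^\top$ is a nonsingular diagonal matrix. Rank is submultiplicative under entrywise products, and (1) gives
$$d\le n\le\binom{r+1}2^2.$$

Next suppose that the mechanism resists report deviations too. We claim that $B_{ij}A_{ji}=0$ for $i\ne j$. If not, then $A_{ji}\neq 0$, so $A_{ij}=0$. For $\xi$ supported on $\{i,j\}$ we then have
$$\xi^\top Q^i\xi=\gamma_i\xi_i^2+2B_{ij}\xi_i\xi_j.$$
Choose $\xi$ to make this negative, and put $\delta_j=0$. Then $\Gamma_i>0$, whatever $\delta_i$ is. Since $A_{ji}\ne0$, we can choose $\delta_i$ to make $\Gamma_j>0$. By Lemma 1 this contradicts resistance. So $B\circ A^\top$ is a nonsingular diagonal matrix, and
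$$d\le n\le r\binom{r+1}2.$$

With side payments, Lemma 2 and (1) give $d\le n\le\binom{r+1}2$.

*A building block.* Let $p\ge5$ be prime, and let $P=\{\alpha\in\mathbb Z_p^3:\alpha_1+\alpha_2+\alpha_3=0\}$. Distinct elements of $P$ agree in at most one coordinate. Taking residues in $\{0,\dots,p-1\}$, define
$$F(\alpha,\beta)=1-\frac1p\sum_{c=1}^3\big((\beta_c-\alpha_c)\bmod p\big).$$
(A function of this kind underlies the triangle of Kiss and Somlai [KS24].) The sum is $0$, $p$ or $2p$. It is $0$ only if $\alpha=\beta$. If it is $2p$, then no residue is zero, and the sum for the reversed pair is $p$. Therefore $F(\alpha,\alpha)=1$, and
$$\alpha\ne\beta,\ F(\alpha,\beta)\ne0\quad\Longrightarrow\quad F(\beta,\alpha)=0\ \text{ and }\ \alpha_c\ne\beta_c\text{ for all }c.\tag{3}$$
Also, $F(\alpha,\cdot)$ is a sum of functions of single coordinates.

*Three constructions.* For $m=4,3,2$ we give a set $V$ of size $p^m$ with at most ten labelings into $\mathbb Z_p$. Thus $\dim W_0\le10p$. For each $i\in V$ we give a symmetric matrix $q^i$ with rows in $W_0$ and $q^i_{ii}=1$.

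- **$m=4$.** Let $V=P\times P$, labeled by its six coordinates. For $i=(\alpha,\alpha')$ and $j=(\beta,\beta')$, prescribe $q^i_{jj}=F(\alpha,\beta)F(\alpha',\beta')$. This diagonal lies in $W_0^2$. By (3), $q^i_{jj}q^j_{ii}=0$ for $i\ne j$.

- **$m=3$.** Let $V=P\times\mathbb Z_p$. Label $(\alpha,h)$ by $h$, and by the nine values $\alpha_c+\lambda h$ with $c\in\{1,2,3\}$ and $\lambda\in\{0,1,2\}$. For $i=(\alpha,h)$ and $j=(\beta,h')$, use Lemma 4 to prescribe
$$q^i_{jj}=F(\alpha,\beta)\mathbf 1[h=h'],\qquad q^i_{ij}=\text{the fraction of the nine labelings on which $i,j$ agree}.$$
For $i\ne j$ we have $0\le q^i_{ij}\le1/3$. Indeed, if $h=h'$, agreement is possible for only one $c$, and if $h\ne h'$, it is possible for only one $\lambda$ per $c$. Moreover, by (3), $q^j_{ii}\ne0$ implies $q^i_{jj}=q^i_{ij}=0$.

- **$m=2$.** Let $V=P$, labeled by its three coordinates. Use Lemma 4 to prescribe $q^i_{jj}=\mathbf 1[i=j]$, which is a product of two coordinate indicators, and to let $q^i_{ij}$ be the fraction of coordinates on which $i,j$ agree. Again $0\le q^i_{ij}\le1/3$ for $i\ne j$.

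*The design.* Let $p$ be the least prime with $p^m\ge d+10p$, and put $n=d+10p$. By the prime number theorem, $p\sim d^{1/m}$ and $n/p^m\to1$. We must select $n$ elements of $V$ so that Lemma 3 applies to every pair.

For $\beta\in P$ and $s\ne0$, add to $\beta$ the six permutations of $(0,s,-s)$, and give each resulting point the sign of its permutation. Call this a *hexagon*. Each coordinate takes the same values on the positive points as on the negative ones. So the signed indicator of a hexagon is orthogonal to $W_0$. Here, for $m>2$, we place the hexagon in the first factor of $V$ and hold the second factor fixed.

Through each $\alpha\in P$ pass the $p-1$ hexagons with $\beta=\alpha-(0,s,-s)$. Their other points are $\alpha+sv$, where $v$ is one of
$$(0,-2,2),\quad(1,-1,0),\quad(-1,0,1),\quad(1,-2,1),\quad(-1,-1,2).$$
These vectors are pairwise nonparallel for $p\ge5$, so the hexagons meet only at $\alpha$.

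Keep each element of $V$ independently with probability $n/p^m$. The probability that some kept element lies in fewer than two fully kept hexagons of its family is at most $p^me^{-\Omega(p)}$. The probability of keeping exactly $n$ elements is at least $1/(p^m+1)$, since $n$ is the most likely number. So for large $d$ there is a set of $n$ elements, each lying in two hexagons within the set that meet only there. These elements are our workers.

Restrict $W_0$ and the matrices $q^i$ to this set, and let $U_0=W_0^\perp\subseteq\mathbb R^n$. Then $\dim U_0\ge d$ and $q^iU_0=0$. For any $i\ne j$, some hexagon gives a vector in $U_0$ that is nonzero at $i$ and zero at $j$. Hence any two coordinates are linearly independent on $U_0$. They remain so on a generic $d$-dimensional subspace $U_1\subseteq U_0$. With $D=\operatorname{diag}(\sqrt{\gamma_i})$, put
$$U=D^{-1}U_1,\qquad Q^i=Dq^iD.$$
This is a scoring system for a design with $10p=O(d^{1/m})$ spare workers, and $\theta_S$ ranges over $\mathbb R^S$ whenever $|S|\le2$.

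*Resistance.* We use its quadratic mechanism. Lemma 3 with $J=S=\{i\}$ rules out deviations by one worker. Now let $S=\{i,j\}$.

For $m=4$ the matrix $A$ is $2$-free, so the mechanism resists effort collusion as in Lemma 2.

For $m=2$ we have $A_{ij}=A_{ji}=0$. The $S\times S$ block of $q^i+q^j$ has unit diagonal and off-diagonal entries in $[0,2/3]$. It is therefore positive definite, and so is the block of $Q^i+Q^j$. Lemma 3 with $J=S$ shows that no report deviation is profitable, even with side payments.

For $m=3$ the same argument applies if $A_{ij}=A_{ji}=0$. Otherwise, say $A_{ji}\ne0$. Then the $S\times S$ block of $Q^i$ is $\operatorname{diag}(\gamma_i,0)$. Lemma 3 with $J=\{i\}$ gives $\limsup_T g_i(T)\le0$, so no report deviation is profitable. ∎

### 3.1 Larger Coalitions

We now let $k$ workers coordinate their efforts. Let $r_k(d)$ be the least number of spare workers that can resist this in linear regression, without side payments. Let $r^*(d)=\sqrt{2d}+O(1)$ be the least $r$ with $\binom r2\ge d$.

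**Theorem 2.**

1. *For an absolute constant $C$ and all $k,d\ge1$, we have $r_k(d)\le Cd^{1/2-1/(2k)}$.*
2. *Exactly $r^*(d)$ spare workers are needed against effort collusion by coalitions of unrestricted size. The same holds for each $k\ge2$ with side payments.*
3. *If $d\to\infty$ and $k/(\log d\log\log d)\to\infty$, then $r_k(d)\sim\sqrt{2d}$.*

Thus two workers who can exchange money are as hard to resist as any number who cannot. Without money, a coalition needs about $\log d$ members to match them, up to a factor of roughly $\log\log d$. The first part rests on the following construction.

**Lemma 5.** *For all $k,L\ge1$ there is a $k$-free matrix of size $N=\binom{L+k}k$ and rank at most $\rho=\binom{L+k-1}{k-1}$. Moreover, $\rho\le eN^{1-1/k}$.*

*Proof.* Take variables $z_0,\dots,z_k$, indexed modulo $k+1$, and let $s$ be their sum. We work with formal series in which any integer exponents are allowed. Such series can be multiplied by polynomials. Define
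$$E_j=\sum_{t\ge0}(-1)^tz_j^{-t-1}(s-z_j)^t,\qquad\Phi=1-\sum_jz_{j+1}E_j.$$
Telescoping gives $sE_j=1$, and hence $s\Phi=0$.

Index rows and columns by the $N$ monomials $z^\alpha$ of degree $L$ with nonnegative exponents. Let $K_{\alpha\beta}$ be the coefficient of $z^\alpha$ in $z^\beta\Phi$. Each row is a linear functional on the homogeneous polynomials of degree $L$, and it vanishes on the multiples of $s$. So the rank is at most $N-\binom{L+k-1}k=\rho$.

In each monomial of $z_{j+1}E_j$, the exponent of $z_j$ is negative, that of $z_{j+1}$ is positive, and all others are nonnegative. Say that such an exponent vector has *type* $j$. It follows that $K_{\alpha\alpha}=1$, and that $\alpha-\beta$ has a type for every arc $\alpha\to\beta$.

A cycle of length at most $k$ misses some type. So it uses some type $j$ and not type $j+1$. Coordinate $j+1$ of $\alpha-\beta$ is then nonnegative on all its arcs and positive on at least one. This is impossible, because the differences sum to zero.

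Finally, $\rho=Nk/(L+k)$ and $N\le(e(L+k)/k)^k$, which gives the last claim. ∎

**Proof of Theorem 2:** We begin with Part 2. An $n$-free matrix of size $n$ is triangular after reordering, and hence nonsingular. By Lemma 2, both requirements are therefore equivalent to $W^2=\mathbb R^n$. This forces $\binom{r+1}2\ge d+r$, that is, $r\ge r^*(d)$.

Conversely, take a simple graph with $r^*(d)$ vertices and $d$ edges, and hire one worker for each vertex and each edge. Let $w_v$ be the indicator of the vertex $v$ together with its incident edges, and let $W$ be the span of these independent vectors. For an edge $uv$, the product $w_u\circ w_v$ is the indicator of that edge. Subtracting such indicators from $w_v\circ w_v$ gives the indicator of $v$. So $W^2=\mathbb R^n$.

For Part 1, take the least $L$ with $N=\binom{L+k}k\ge\sqrt{2d}$. If $L<k$, then $\sqrt{2d}\le4^k$. In that case, or if $d<32$, the quantity $d^{1/(2k)}$ is bounded and Part 2 suffices. Otherwise $N\le2\sqrt{2d}$ by minimality, and $n=d+2\rho\le2d\le N^2$.

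Let $K$ be the matrix of Lemma 5. The matrix $K\otimes K$ is $k$-free, since a cycle in its digraph projects to a nontrivial closed walk, no longer than itself, in one of the factors. Its rows lie in $W_0^2$, where $W_0$ consists of the functions $(\beta,\beta')\mapsto v(\beta)+v'(\beta')$ with $v,v'$ in the row space of $K$. Restrict to any $n$ indices, enlarge the restriction of $W_0$ to a space $W$ of dimension exactly $2\rho$, and apply Lemma 2. This gives $r_k(d)\le2\rho\le2e(2\sqrt{2d})^{1-1/k}$.

For Part 3 we use a theorem of Seymour [Sey95]. If nonnegative vertex weights of total at most $t$, where $t\ge16$, give every cycle of a digraph weight at least $1$, then deleting $O(t\log t\log\log t)$ vertices makes the digraph acyclic.

Take a design with $r=r_k(d)\le r^*(d)$ and its $k$-free matrix $A$. Give every vertex weight $1/k$. We obtain an acyclic set of $(1-o(1))n$ vertices, and the corresponding principal submatrix of $A$ is nonsingular. By (1), $\binom{r+1}2\ge(1-o(1))d$. ∎

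### 3.2 Polynomial Regression

In polynomial regression the Statistician has far less freedom in choosing $W$, and she needs a number of spare workers linear in $d$. The exact number is governed by the conjecture of Caccetta and Häggkvist [CH78]. For a given $k$, it asserts that every digraph on $N$ vertices with minimum out-degree at least $N/k$ has a cycle of length at most $k$.

**Theorem 3.** *Let $k\ge2$, and let $n_k(d)$ be the least total number of workers that can resist effort collusion by $k$ workers in polynomial regression. Then $n_k(d)$ is the least $n$ for which some digraph on $n$ vertices has minimum out-degree at least $2d+1-n$ and no cycle of length at most $k$. Consequently,*
$$n_k(d)\le1+\Big\lceil\frac{2dk}{k+1}\Big\rceil.\tag{4}$$
*Equality holds for $k=2$ and for $k\ge2d$. For any given $k$, equality holds for all $d$ if and only if the Caccetta–Häggkvist conjecture holds for $k$.*

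*Proof.* For $N\geq d$ distinct points $t_1,\dots,t_N$, put $c_g=\prod_{h\ne g}(t_g-t_h)^{-1}$. By Lagrange interpolation, the vectors orthogonal to the evaluations of all polynomials of degree less than $d$ are exactly
$$\big(c_g\phi(t_g)\big)_{g\le N},\qquad\deg\phi<N-d.\tag{5}$$

Suppose that a digraph as in the statement exists. Then $n-1\ge2d+1-n$, so $r=n-d\ge1$. Use $n$ distinct query points. By (5), $W^2$ consists of the vectors $(c_j^2\psi(t_j))_j$ with $\deg\psi\le2r-2$. For each $i$, at most $2r-2$ other vertices are not out-neighbors of $i$. Let $\psi_i$ have simple roots at their query points and no other roots. The matrix $(c_j^2\psi_i(t_j))_{ij}$ is $k$-free, and Lemma 2 applies.

Conversely, take a design with a $k$-free matrix $A$ whose rows lie in $W^2$. We may assume $n\le2d$, since otherwise the digraph without arcs will do. Query points may be repeated. Say there are $N\ge d$ distinct ones, of which $n_1$ are used once. A vector lies in $W$ exactly when its sums over the groups of workers sharing a point have the form (5).

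If $N=d$, these sums vanish, and some group has at most two members. For a group of one, the corresponding column of $A$ is zero. For a group of two, the two columns are equal, which gives a $2$-cycle. Both are impossible. So $N>d$, and $n_1\ge2N-n>0$.

Restrict $A$ to the $n_1$ workers with unrepeated points. By (5), each row now has at most $2(N-d)-2$ zeros. So each out-degree is at least
$$n_1-1-(2N-2d-2)\ge2d+1-n.$$
Add $n-n_1$ new vertices, each with arcs to all the old ones. This is the required digraph.

Now write $\delta=2d+1-n$. The inequality $n>k\delta$ says exactly that $n$ is at least the right side of (4). When it holds, the digraph on $\mathbb Z_n$ with arcs from $i$ to $i+1,\dots,i+\delta$ has no cycle of length at most $k$. This proves (4).

The conjecture says that no $n\le k\delta$ is possible, so it implies equality. For $k=2$ it holds because a digraph without $2$-cycles has at most $\binom n2$ arcs. For $k\ge2d$, equality holds because $n\le2d$ gives $\delta\ge1$, and hence a cycle of length at most $n\le k$.

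Finally, suppose the conjecture fails for a digraph with $N$ vertices and minimum out-degree $\delta_0\ge N/k$. Replace each vertex by a copy of the whole digraph, and each arc by all arcs from the one copy to the other. The result has $N^2$ vertices, minimum out-degree $\delta=\delta_0(N+1)$, and still no cycle of length at most $k$. Note that $k\delta\ge N^2+1$.

If necessary, add one vertex with arcs to all others, so that the number $n$ of vertices has $n+\delta$ odd. For $d=(n+\delta-1)/2$ we get $n_k(d)\le n\le k\delta$, so (4) is strict. ∎

### 3.3 Discussion and Extensions

**Accuracy of the designs:** Our constructions for linear regression prescribe only the subspace $U$, and this costs little accuracy. Take as query points the rows of a matrix $X$ with orthonormal columns spanning $U$. They lie in the unit ball. If the workers have a common variance $\sigma^2$ and the test point has second moment matrix $I/d$, the mean square error of least squares is $\sigma^2\operatorname{tr}((X^\top X)^{-1})/d=\sigma^2$. Any $n$ points in the unit ball have $\operatorname{tr}(X^\top X)\le n$, and hence error at least $\sigma^2d/n$. In this setting the designs of Theorems 1 and 2 are within a factor $1+r/d=1+o(1)$ of the best design for the same workers and efforts.

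**When resistance is free:** Suppose that the optimal solution of [CDP15] for a linear regression already has $r\ge r^*(d)$ and interior efforts. By [DS18, Theorem 1], for almost every design of that size $\Pi\circ\Pi$ is nonsingular, so $W^2=\mathbb R^n$. If the query points may be perturbed, the Statistician can therefore resist effort collusion by all coalitions, with side payments, at a total cost arbitrarily close to the optimum.

**Bounded risk:** Some such assumption is needed for the lower bounds on effort collusion. Let $\hat f_{-i}$ be the least squares fit without worker $i$. The statistic $y_i(y_i-\hat f_{-i}(x_i))$, used by Kline, Saggio and Sølvsten [KSS20], has mean $\sigma_i(e_i)^2$. Charging $\gamma_i$ times this statistic removes all effects of one worker's effort on another, with a single spare worker. However, the variance of this charge grows without bound with $|f(x_i)|$, and a worker gains about $\gamma_if(x_i)^2/4$ just by halving his report.

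**What remains open:** For fixed $k\ge3$ we have proved only that $r_k(d)$ is $\Omega(d^{1/4})$ and $O(d^{1/2-1/(2k)})$. The upper bound would be tight if every $k$-free matrix of size $N$ had rank at least $N^{1-1/k}$. This is true when the digraph is a Cayley digraph of an abelian group, because the $k$th tensor power of the matrix is then diagonal on the $N^{k-1}$ tuples that sum to zero. We do not know it in general. We have also not determined the redundancy needed against report deviations by three or more workers.

## References

[CDP15] Y. Cai, C. Daskalakis, C. Papadimitriou. Optimum statistical estimation with strategic data sources. *COLT*, 2015. arXiv:1408.2539.

[CH78] L. Caccetta, R. Häggkvist. On minimal digraphs with given girth. *Congressus Numerantium* 21, 1978.

[DHS96] M. Dietzfelbinger, J. Hromkovič, G. Schnitger. A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science* 168, 1996.

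[DS18] E. Dobriban, W. J. Su. Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347v1, 2018.

[FHLT15] M. Friesen, A. Hamed, T. Lee, D. O. Theis. Fooling-sets and rank. *European Journal of Combinatorics* 48, 2015. arXiv:1208.2920.

[FSC15] F. Farokhi, I. Shames, M. Cantoni. Budget-constrained contract design for effort-averse sensors in averaging based estimation. arXiv:1509.08193, 2015.

[GR11] M. Gadouleau, S. Riis. Graph-theoretical constructions for graph entropy and network coding based communications. *IEEE Transactions on Information Theory* 57, 2011.

[HM90] B. Holmström, P. Milgrom. Regulating trade among agents. *Journal of Institutional and Theoretical Economics* 146, 1990.

[HRK69] H. O. Hartley, J. N. K. Rao, G. Kiefer. Variance estimation with one unit per stratum. *Journal of the American Statistical Association* 64, 1969.

[HSTX25] Q. Han, G. Schoenebeck, B. Tao, L. Xia. Strong equilibria in Bayesian games with bounded group size. arXiv:2502.00260, 2025.

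[JF09] R. Jurca, B. Faltings. Mechanisms for making crowds truthful. *Journal of Artificial Intelligence Research* 34, 2009.

[KS24] G. Kiss, G. Somlai. Special directions on the finite affine plane. *Designs, Codes and Cryptography* 92, 2024.

[KSS20] P. Kline, R. Saggio, M. Sølvsten. Leave-out estimation of variance components. *Econometrica* 88, 2020.

[Sey95] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[WDRS19] T. Westenbroek, R. Dong, L. J. Ratliff, S. S. Sastry. Competitive statistical estimation with strategic data sources. arXiv:1904.12768, 2019.
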